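# Bottleneck Paths and Deterministic Graphical Games in Linear Expected Time with log α Random Bits, and a Matching Lower Bound for Threshold Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gorbachev (2026) reduced the directed $s$–$t$ bottleneck path (BP) problem to solving a deterministic graphical game (DGG) from a given start vertex, and left open whether either problem has a linear-time comparison-based algorithm.

For every $r\ge0$, we solve a DGG with $m$ edges and $k$ terminals from a given start vertex in $O(m+m\,\alpha(m,k)/2^r)$ expected time using $r$ random bits in total, where $\alpha$ is the inverse Ackermann function. The algorithm is comparison-based, is always correct, and takes $O(m\,\alpha(m,k))$ time in the worst case. Hence $\lceil\log\alpha\rceil$ random bits suffice for linear expected time, both for DGGs and for BP.

We also prove that this trade-off is optimal for every $r$ among *threshold algorithms*: always-correct algorithms that access the game only through black-box backward searches from prefixes of the payoff order. Deterministic linear time for unrestricted comparison-based algorithms remains open.

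## 1 Introduction

The directed $s$–$t$ bottleneck path (BP) problem asks for a path from $s$ to $t$, in a digraph with $n$ vertices and $m$ weighted edges, that minimizes the weight of its heaviest edge [EF70]. We work in the comparison model: the machine is a RAM, but weights can only be compared. Gabow and Tarjan [GT88] solved BP deterministically in $O(m\log^* n)$ time. By sampling random edges, Chechik, Kaplan, Thorup, Zamir, and Zwick [CKT+16] obtained $O(m\beta(m,n))$ expected time, where $\beta(m,n)=\min\{i\ge1:\log^{(i)}n\le m/n\}$. On sparse graphs, both bounds are of order $m\log^* n$.

A *deterministic graphical game* (DGG) [Was90] is played by moving a token along the edges of a digraph. The $k$ sinks are called terminals, and each terminal $z$ carries a payoff $p(z)$ from a totally ordered set containing $0$. Every other vertex is owned by Min or by Max, and its owner chooses the next edge. A play ending at $z$ has outcome $p(z)$, and a play that never ends has outcome $0$. Max prefers large outcomes and Min prefers small ones. The task is to compute the value of a given nonterminal start vertex $s$, together with strategies that are optimal from $s$.

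Andersson, Hansen, Miltersen, and Sørensen [AHMS10] solved this problem in $O(m\beta(m,k))$ time. A linear bound was claimed in [CKT+16], but Gorbachev [Gor26] found a counterexample to that algorithm. He also reduced BP to the DGG problem in linear time, so a linear-time algorithm for games would give one for paths.

We make this conclusion unconditional at the price of very few random bits. First, for every $r\ge 0$, we solve the DGG problem with $r$ random bits in expected time
$$O\!\left(m+\frac{m\,\alpha(m,k)}{2^{r}}\right)$$
and worst-case time $O(m\,\alpha(m,k))$ (Theorem 3.5). The corresponding bounds for BP follow (Corollary 3.6).

Second, we prove a matching lower bound for threshold algorithms (Theorem 4.3). Such an algorithm may compare payoffs arbitrarily, and may run, pause, copy, and undo backward searches from prefixes of the payoff order. It does not otherwise inspect the graph. Binary search, the Gabow–Tarjan refinement scheme applied to games, and the core of our algorithm all have this form. Within this class, $\log\alpha(m,k)\pm O(1)$ random bits are necessary and sufficient for linear expected time.

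Several ingredients have precedents. Combining selection with an incremental search is the method of [GT88, AHMS10]. Binary search with budgeted queries is used in heuristic search [HLL+19]. Randomly offsetting geometric budgets is familiar from search on a line [KRT96], where Krizanc [Kri26] recently determined the trade-off with the number of random bits. The closest analogue of our upper bound is the minimum spanning tree algorithm of Pettie and Ramachandran [PR08], which takes linear expected time with $\log^* n$ random bits.

We do not settle the following question. Our lower bound shows that a positive answer cannot come from a threshold algorithm.

> *Can the last $\lceil\log\alpha(m,k)\rceil$ random bits be removed while keeping the running time linear?*

## 2 Backward Search and the Critical Terminal

Logarithms are binary, and $F^{(t)}$ denotes the $t$-fold iterate of $F$. Ackermann's function is given by
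$$A_0(j)=j+1,\qquad A_{i+1}(0)=A_i(1),\qquad A_{i+1}(j+1)=A_i(A_{i+1}(j)).$$
We use the standard facts that it increases in both arguments, that $A_i(j+1)\le A_{i+1}(j)=A_i^{(j+1)}(1)$, and that $A_3(j)=2^{j+3}-3$. Put
$$\alpha(m,k)=\min\{i\ge1: A_i(\lfloor m/k\rfloor)>\log k\},\qquad \alpha(m)=\alpha(m,m).$$

We assume that $k\ge1$ and that no terminal is isolated. Then $k\le m$, and there are at most $2m$ vertices. In front of each terminal with several incoming edges, we insert a forwarding nonterminal. Now every terminal has exactly one incoming edge, and at most $m$ edges enter nonterminals.

Fix a player $P$. The *attractor* $\operatorname{Attr}(Y)$ of a set $Y$ of terminals is the least vertex set that contains $Y$, every vertex of $P$ with a successor in the set, and every vertex of the opponent with all successors in the set.

The classical *backward search* computes it as follows. Each nonterminal has a counter, initially $1$ if it belongs to $P$ and its out-degree otherwise. *Processing* an edge decrements the counter of its tail. When a counter first reaches zero, the vertex is *marked* and its incoming edges join a first-in-first-out queue. There are two operations.

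- *Activating* a terminal marks it and processes its incoming edge.
- A *step* removes and processes the first edge of the queue, or reports *idle* if the queue is empty.

By queueing pointers into adjacency lists, we implement each operation in constant time. A log of changes lets us undo it in constant time.

Let $W(Y)\le m$ be the number of edges entering nonterminals of $\operatorname{Attr}(Y)$. Suppose that the activated set is $Y$. However activations and steps were interleaved, the queue is empty exactly when $W(Y)$ non-idle steps have been made, and the marked set is then $\operatorname{Attr}(Y)$. From inside this set, $P$ forces the play into $Y$ by following the edges that caused the markings. From outside, the opponent can keep the play outside. Both strategies can be read off in linear time.

Let $Z$ be a set of terminals with $s\in\operatorname{Attr}(Z)$, ordered as $z_1\prec z_2\prec\cdots$. The order is available only through comparisons. Write $Z_i=\{z_1,\dots,z_i\}$. The *critical terminal* is $z_{i^*}$, where $i^*$ is the least index with $s\in\operatorname{Attr}(Z_{i^*})$.

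**Lemma 2.1.** *Solving a DGG from $s$ reduces, in deterministic $O(m)$ time, to finding at most one critical terminal.*

*Proof.* Suppose that $s$ lies in Max's attractor of the set $Z$ of positive terminals. Order $Z$ by decreasing payoff, breaking ties by name. Max can force the play into $Z_{i^*}$, which gives at least $p(z_{i^*})$. Min can avoid $Z_{i^*-1}$, which gives at most $p(z_{i^*})$ because $p(z_{i^*})>0$. So this payoff is the value, and both strategies are optimal.

The case in which $s$ lies in Min's attractor of the negative terminals is symmetric. In the remaining case, Min can avoid all positive terminals and Max can avoid all negative ones. These strategies are optimal, and the value is $0$. ∎

## 3 A Time–Randomness Trade-off for the DGG Problem

### Median search with budgets

Let $L=\lceil\log k\rceil$, let $\sigma$ be the least integer with $2^\sigma\ge 6m/k$, and put $B=2^{L+\sigma}$. Then $6m\le B\le24m$. A *schedule* is an integer sequence $x=(x_0,x_1,\dots)$ of length at least $L$ with
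$$0\le x_j\le\sigma+j .$$
For $j<L$, it defines the budget $b_j=B\,2^{-x_j}$, which satisfies $2^{L-j}\le b_j\le B$.

The algorithm maintains one backward search. A *trial* of a set $X$ with budget $b$ activates $X$ and then makes up to $b+1$ steps, stopping at the first idle one. The trial *succeeds* if a step is idle and $s$ is unmarked. Otherwise it *fails* and is undone. We call $\mathrm{Search}(Z,0)$, where $\mathrm{Search}(X,j)$ is the following procedure.

1. If $|X|=1$, try $X$ with budget $m$. On success, return. On failure, output the element of $X$ and halt.
2. Otherwise, try $X$ with budget $b_j$. On success, return.
3. On failure, use linear-time selection [BFP+73] to split $X$ into its first $\lceil|X|/2\rceil$ elements $X'$ and the rest $X''$. Call $\mathrm{Search}(X',j+1)$ and then $\mathrm{Search}(X'',j+1)$.

A set at depth $j$ has at most $2^{L-j}$ elements, so line 2 is reached only with $j<L$.

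By induction, each call starts with an empty queue, with $s$ unmarked, and with exactly the terminals preceding $X$ activated. If the call returns, then $X$ has been activated too, the queue is empty, and $s$ is still unmarked. The root call therefore cannot return. The trial in line 1 fails only if $s$ becomes marked, so the output is the critical terminal.

It remains to control the work lost in failed trials. A *profile* is a nonincreasing sequence $u=(u_0,u_1,\dots)$ of positive reals. For a finite integer sequence $x$, let $J$ be the first index with $2^{-x_J}>u_J$, or the length of $x$ if there is none. Define
$$\operatorname{load}(x,u)=\sum_{j<J}\frac{2^{-x_j}}{u_j}.$$

**Lemma 3.1.** *For every input, there are weights $\omega(z)\ge0$ of total $O(m)$ and profiles $u^z$, all independent of the schedule, such that the search with schedule $x$ takes time*
$$O\Big(m+\sum_{z:\ \omega(z)>0}\omega(z)\operatorname{load}(x,u^z)\Big).$$

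*Proof.* Set $\omega(z_i)=W(Z_i)-W(Z_{i-1})$ for $i<i^*$, set $\omega(z_{i^*})=B$, and give later terminals weight $0$. The total weight is at most $m+B$.

A successful trial of $X$ costs $O(|X|+\omega(X))$. The successful sets are disjoint, so they cost $O(m)$ in total. The one failed singleton also costs $O(m)$.

A failure in line 2, including the undoing and the split, costs $O(b_j+|X|)=O(b_j)$. Moreover, it implies $\omega(X)\ge b_j$. Indeed, if $X$ contains $z_{i^*}$, then $\omega(X)\ge B$. Otherwise $X$ precedes $z_{i^*}$, and the trial can fail only because $\omega(X)>b_j$. Distribute the charge $b_j$ over $X$ in proportion to $\omega$.

Fix $z$ with $\omega(z)>0$. Let $X_0\supseteq X_1\supseteq\cdots$ be the sets containing $z$ in the full tree of median splits, with the final singleton repeated forever. Put $u^z_j=\omega(X_j)/B$. The sets that charge $z$ form an initial segment of this chain, and each of them satisfies $2^{-x_j}\le u_j^z$. The set $X_j$ charges $\omega(z)2^{-x_j}/u^z_j$. Hence $z$ receives at most $\omega(z)\operatorname{load}(x,u^z)$. ∎

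### A long sequence of small load

Write $S+a$ for the sequence $S$ with $a$ added to every entry, and $\circ$ for concatenation. Let $S(0,g)$ and $S(c,0)$ be empty. For $c\ge1$ and $g\ge0$, define
$$S(c,g+1)=\big(S(c,g)+1\big)\ \circ\ (0)\ \circ\ \big(S(c-1,G_c(g))+2\big),$$
where $G_c(g)$ is the length of $S(c,g)$. Thus
$$G_c(g+1)=G_c(g)+1+G_{c-1}(G_c(g)).\tag{1}$$

**Lemma 3.2.** *The sequence $x=S(c,g)$ has the following properties.*

1. *For every $j$, we have $0\le x_j\le g-1+j$.*
2. *If all entries in an interval $I$ of indices are at least $\ell$, then $\sum_{j\in I}2^{-x_j}\le4\cdot2^{-\ell}$.*
3. *For every prefix length $N$, we have $\sum_{j<N}2^{\mu_j-x_j}\le3c$, where $\mu_j=\min_{j\le i<N}x_i$.*

*Moreover, $G_{\alpha(m,k)+3}(\sigma+1)\ge L$.*

*Proof.* We use induction along the definition. Consider $S(c,g+1)$, and let $h=G_c(g)$.

For (1), the entry at position $j$ of the left part is at most $g+j$. The right part's entry at overall position $h+1+j$ is at most $(h-1+j)+2$. Both satisfy the required bound.

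For (2), an interval inside the left or right part is covered by induction. Any other nonempty interval contains the central $0$, so $\ell\le0$. By induction, the sum over the entire sequence is at most $2+1+1=4$.

For (3), the sum is unchanged by shifting all entries, which covers prefixes of the left part. In a longer prefix, the left part and the central entry have $\mu_j=0$ and contribute at most $2+1$. The right part contributes at most $3(c-1)$.

For the length, recurrence (1) shows that $G_c$ is nondecreasing, that $G_c(g)\ge g$ for $c\ge1$, and that $G_c(g)\ge2^g-1$ for $c\ge2$. We claim that
$$G_{i+2}(j+4)\ge A_i(j)+4.$$
This is clear for $i=0$. The two inductive steps are
$$G_{i+3}(4)\ge G_{i+2}(G_{i+3}(3))\ge G_{i+2}(5)\ge A_{i+1}(0)+4,$$
$$G_{i+3}(j+5)\ge G_{i+2}(G_{i+3}(j+4))\ge G_{i+2}(A_{i+1}(j)+4)\ge A_{i+1}(j+1)+4.$$
Finally, let $d=\lfloor m/k\rfloor$ and $\alpha=\alpha(m,k)$. Since $2^\sigma-1\ge d+4$,
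$$G_{\alpha+3}(\sigma+1)\ge G_{\alpha+2}(2^\sigma-1)\ge A_\alpha(d)\ge L.\qquad∎$$

The next lemma is the source of the trade-off. It says that no profile can be bad for many shifts of the same sequence.

**Lemma 3.3.** *Let $x=S(c,g)$, let $u$ be a profile, and let $R\ge1$ be an integer. Then $\operatorname{load}(x+\rho,u)\le3c$ for every integer $\rho$, and*
$$\sum_{\rho=0}^{R-1}\operatorname{load}(x+\rho,u)\le6c+8R.$$

*Proof.* Let $J$ be the stopping index for $x+\rho$. For $j\le i<J$, we have $u_j\ge u_i\ge2^{-x_i-\rho}$. The first claim therefore follows from Lemma 3.2(3).

For the second claim, define the nondecreasing integer sequences
$$y_j=\lceil\log(1/u_j)\rceil,\qquad \tau_j=\max\Big\{0,\ \max_{i\le j}(y_i-x_i)\Big\}.$$
For $\rho\ge0$, index $j$ contributes to $\operatorname{load}(x+\rho,u)$ exactly when $\rho\ge\tau_j$, and it then contributes at most $2^{y_j-x_j-\rho}$. Let $N$ be the number of indices with $\tau_j<R$, and put $v_j=y_j-\tau_j$. Summing the geometric series in $\rho$ bounds the total load by
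$$2\sum_{j<N}2^{v_j-x_j}.$$
We have $v_j\le x_j$. Since $y$ is nondecreasing, the total descent of $v$ is small:
$$\sum_{0<i<N}\max\{0,v_{i-1}-v_i\}\le\sum_{0<i<N}(\tau_i-\tau_{i-1})<R.\tag{2}$$

First consider the indices $j$ such that $v_j\le v_i$ for all $j\le i<N$. They satisfy $v_j\le\mu_j$, so their terms sum to at most $3c$ by Lemma 3.2(3).

Assign every other index $j$ to the pair $(i,v_j)$, where $i$ is the first index after $j$ with $v_i<v_j$. Each pair $(i,\ell)$ that occurs satisfies $v_i<\ell\le v_{i-1}$. By (2), fewer than $R$ pairs occur.

Fix such a pair, and let $j$ be the first index assigned to it. Every $h\in[j,i)$ has $x_h\ge v_h\ge\ell$. By Lemma 3.2(2), the terms assigned to the pair sum to at most $2^\ell\cdot4\cdot2^{-\ell}=4$. Altogether, $\sum_{j<N}2^{v_j-x_j}\le3c+4R$. ∎

### The random schedule

A shifted sequence may violate the constraint $x_j\le\sigma+j$. We make room for the shift with a short prefix that reuses the same random bits.

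Let $c\ge1$ be least with $G_c(\sigma+1)\ge L$. By Lemma 3.2, $c\le\alpha(m,k)+3$. Draw $\rho$ uniformly from $\{0,\dots,2^r-1\}$. For $0\le i<r$, put $\rho_i=\rho\bmod2^i$ and define the *run*
$$P_i=(\rho_i+2^i-1,\ \rho_i+2^i-2,\ \dots,\ \rho_i).$$
We use the sequence
$$x^\rho=P_0\circ P_0\circ P_1\circ P_1\circ\cdots\circ P_{r-1}\circ P_{r-1}\circ\big(S(c,\sigma+1)+\rho\big).$$

**Lemma 3.4.** *The sequence $x^\rho$ is a schedule. For every profile $u$, its load is at most $4r+3c$ for each $\rho$, and at most $26+6c/2^r$ in expectation.*

*Proof.* The first copy of $P_i$ starts at position $2^{i+1}-2$, and its entries are at most $2^{i+1}-2$. The last part starts at position $2(2^r-1)\ge\rho$. Together with Lemma 3.2(1), this shows that $x=x^\rho$ is a schedule.

The positions of the parts do not depend on $\rho$. The last part contributes at most its own load against the corresponding fixed suffix of $u$. By Lemma 3.3, this is always at most $3c$, and at most $8+6c/2^r$ in expectation.

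Let $J$ be the stopping index, and consider a run that has an index below $J$. If $e$ is its last such index, the run contributes at most $2\cdot2^{-x_e}/u_e\le2$. This proves the worst-case bound.

At most one run lies only partly below $J$. If a copy of $P_i$ lies entirely below $J$, then $e$ is its last position, and it contributes at most
$$2\cdot\frac{2^{-\rho_i}}{u_e}\cdot\mathbf 1\big[2^{-\rho_i}\le u_e\big].$$
Summed over the $2^i$ equally likely values of $\rho_i$, this expression is at most $4$. The runs therefore contribute at most $2+2\sum_{i\ge0}4/2^i=18$ in expectation. ∎

**Theorem 3.5.** *For every integer $r\ge0$, a DGG with $m$ edges and $k\ge1$ terminals, none of them isolated, can be solved from a given start vertex by a comparison-based algorithm that uses at most $r$ random bits. The algorithm is always correct. On every input, it takes $O(m+m\,\alpha(m,k)/2^r)$ expected time and $O(m\,\alpha(m,k))$ worst-case time. The hidden constants do not depend on $r$.*

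*Proof.* Replace $r$ by $\min\{r,\lceil\log c\rceil\}$ and run the search with schedule $x^\rho$. Lemmas 2.1, 3.1, and 3.4 give both bounds, apart from the time needed to compute the schedule.

Only its first $L$ entries are used, and $c\le\alpha(m,k)+3\le L+4$. Using (1), tabulate $\min\{G_{c'}(g),L\}$ for $c'\le L+4$ and $g\le\max\{L,\sigma+1\}$. This table determines $c$. It also lets us find the entry at any position below $L$ by descending through the definition of $S$. The time for all this is polylogarithmic in $m$, and hence $O(m)$. ∎

**Corollary 3.6.** *For every integer $r\ge0$, directed $s$–$t$ BP can be solved without error in the comparison model using at most $r$ random bits, in $O(n+m+m\,\alpha(m)/2^r)$ expected time and $O(n+m\,\alpha(m))$ worst-case time. In particular, $\lceil\log\alpha(m)\rceil$ bits give $O(n+m)$ expected time.*

*Proof.* We may assume that $t\ne s$ and that $t$ is reachable from $s$. Gorbachev [Gor26, Section 3 and Theorem 3.1] constructs, in deterministic $O(n+m)$ time, a DGG with at most $3m$ edges and at most $m+1$ terminals whose value at $s$ is the optimal bottleneck weight. Apply Theorem 3.5 to this game. Any $s$–$t$ path that avoids heavier edges is then optimal, and one graph search finds such a path. ∎

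## 4 A Matching Lower Bound for Threshold Algorithms

We consider games with distinct positive payoffs in which every terminal has one incoming edge and $s$ lies in Max's attractor of the terminals. As in Lemma 2.1, the terminals are ordered by decreasing payoff.

A *threshold algorithm* is given $m$ and the names of the $k$ terminals, and must always output the critical terminal. It may create, copy, and undo backward searches for Max, and activate terminals in them, all free of charge. Other computation is free as well. It learns about the input only through two operations of unit cost.

- It may compare two terminals.
- It may make one step in one of its searches. It then learns whether the step was idle and whether $s$ is marked.

On every input, whenever a step is made, the activated set of that search must be a prefix $Z_i$ of the order. The search of Section 3 is a threshold algorithm.

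### The hard games

Fix $k=2^L\ge2$ and an integer $N\ge k$. An instance consists of an order of the terminals and integers
$$1\le\theta_0\le\theta_1\le\dots\le\theta_{N-1}\le k.$$
We call $x\in\{0,\dots,N-1\}$ a *row* and put $f(i)=|\{x:\theta_x\le i\}|$. The game has Max vertices $s,v_0,\dots,v_N$, one Min vertex $v^*$, and the edges
$$(s,v^*),\qquad (v_{j-1},v_j),\ (v^*,v_j)\quad(1\le j\le N),\qquad (v_{f(i)},z_i)\quad(1\le i\le k).$$
Thus $m=2N+k+1=\Theta(N)$.

For $i\ge1$, the attractor of $Z_i$ contains $v_j$ exactly when $j\le f(i)$. It contains $v^*$ and $s$ exactly when $f(i)=N$. Consequently, the critical terminal has rank $\theta_{N-1}$, and
$$W(Z_i)=2f(i)+\mathbf 1[f(i)=N].$$
The edge $(s,v^*)$ enters the queue after all edges into the $v_j$. So a search marks $s$ exactly at its $(2N+1)$-st non-idle step.

Consider a step in a search that has activated set $Z_i$ and has made $h$ non-idle steps. If $h\ge2N$, its result is known in advance. Otherwise, with $x=\lfloor h/2\rfloor$, it reveals precisely whether $\theta_x\le i$. We call this the *probe* $(i,x)$. Every probe $(i,x)$ with $x\ge1$ is preceded by a probe $(i',x-1)$ with $i'\le i$ that was answered yes.

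### The adversary

Fix a deterministic threshold algorithm. The adversary answers each comparison so that at least half of the orders consistent with the earlier comparisons survive. It also maintains an integer *frontier* $a$, initially $0$, and an upper bound $q(x)$ on each $\theta_x$, initially $k$.

In a probe $(i,x)$, the adversary takes $i$ to be the size of the activated set, and answers as follows.

- If $i\ge q(x)$, the answer is yes.
- If $a<i<q(x)$, the answer is yes and $q(x)$ becomes $i$. We call this a *hit* on row $x$.
- Otherwise, the answer is no.

After each probe, the adversary may increase $a$ by a rule given below, which keeps $a<k$. A row is *live* if $q(x)>a$, and *dead* otherwise. The aim is that almost every row receives many hits before it dies.

The observation about preceding probes shows that $q$ stays nondecreasing in $x$. If $(i,x)$ is answered no, then $i\le a$ and $i<q(x)$ hold from then on. Hence, at every moment, both
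$$\theta_x=q(x)\ \text{ for all }x\qquad\text{and}\qquad\theta_x=\min\{q(x),a+1\}\ \text{ for all }x\tag{3}$$
are consistent with all answers.

By induction on the operations, every surviving order, combined with either choice in (3), is an input that produces the execution so far. Indeed, the algorithm would make its next probe on each of these inputs, so the probed set is a prefix of every surviving order.

We follow the first $T$ operations, for a value $T$ chosen later. Let $U$ consist of $k$ and all ranks $i\ge1$ probed so far. Every $q(x)$ belongs to $U$. Write $\lambda_\ell=k/2^\ell$, and fix an integer $\ell_*\ge2$ with
$$\max\{T+4k,\ N\}\le2^{\ell_*-2}k.\tag{4}$$
The next lemma uses the usual counting argument for multiple selection (see [DM81]).

**Lemma 4.1.** *Let $\ell\ge\ell_*$ and $4^\ell\le L$. During the first $T$ operations, at most $\lambda_\ell/4$ ranks lie within distance $\lambda_{4^\ell}$ of $U$.*

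*Proof.* The set $U$ cuts $\{1,\dots,k\}$ into intervals, each ending at an element of $U$. Let their lengths be $g_1,g_2,\dots$. All surviving orders place the same terminals in each interval, so $k!/2^T\le\prod_j g_j!$.

Put $\varphi(g)=g\log(4k/g)$, which is increasing on $(0,k]$. From $k!\ge(k/e)^k$ and $g!\le g^g$, we obtain $\sum_j\varphi(g_j)\le T+4k$.

Let $\delta=\lambda_{4^\ell}\ge1$. An interval of length $g$ contains at most $\min\{g,3\delta\}$ ranks within distance $\delta$ of $U$. Moreover,
$$\varphi(g)\ge\min\{g,3\delta\}\log\frac{4k}{3\delta}\ge\min\{g,3\delta\}\cdot4^\ell.$$
By (4), the number of such ranks is at most $(T+4k)/4^\ell\le\lambda_\ell/4$. ∎

Call a position *$\ell$-clear* if no live row has $q(x)\le a+\lambda_\ell$. This condition weakens as $\ell$ grows. An *$\ell$-sweep* establishes it: while such a row $x$ exists, set $a=q(x)$. Every rank passed by the frontier during the sweep is within distance $\lambda_\ell$ of $U$.

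Define
$$D_0(\ell)=4^\ell,\qquad D_{c+1}(\ell)=D_c^{(t)}(t)\quad\text{with }t=4^{4^\ell}.$$
Note that $D_c(\ell)\ge4^\ell>\ell$.

**Lemma 4.2.** *Let $c\ge0$ and $\ell\ge\ell_*$ satisfy $D_c(\ell)\le L$. There is a rule $\mathcal R(c,\ell)$ for advancing the frontier after each probe with the following guarantee. If the rule is started in an $\ell$-clear position, then initially and after each of its reactions within the first $T$ operations:*

- *(a) The position is $D_c(\ell)$-clear.*
- *(b) Every rank passed since the start is within distance $\lambda_{4^\ell}$ of $U$. In particular, the total advance $\Delta$ is at most $\lambda_\ell/4$.*
- *(c) Among the rows that have died since the start, all but at most $c\Delta$ have received at least $c$ hits since the start.*

*Proof.* The second sentence of (b) follows from the first by Lemma 4.1. We use induction on $c$. The rule $\mathcal R(0,\ell)$ performs a $4^\ell$-sweep after every probe, and all three properties are immediate.

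To define $\mathcal R(c+1,\ell)$, put
$$\delta=\lambda_{4^\ell},\qquad t=4^{4^\ell},\qquad t_j=D_c^{(j)}(t).$$
The rule works in *rounds*, each starting in a $t$-clear position. Let $a_0$ be the frontier at the start of the current round. Call a row *near* if $q(x)\le a_0+2\delta$. The near rows form an initial segment of the rows. Within a round this segment only grows, by at most one row per probe.

A round consists of *phases* $j=0,1,\dots$, and phase $j$ runs a new instance of $\mathcal R(c,t_j)$. A row is *fresh* if it became near during the current phase. After each reaction of the inner rule, we do the following.

1. If some fresh row is dead, advance the frontier to $a_0+\delta$, perform a $t$-sweep, and start a new round.
2. Otherwise, if there are $\delta$ fresh rows, start the next phase.

*The rule is well defined and satisfies (a).* Reaching phase $j$ requires $j\delta\le N$. By (4),
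$$j\le N/\delta\le2^{\ell-2+4^\ell}<t.$$
Thus $D_c(t_j)=t_{j+1}\le D_{c+1}(\ell)\le L$. By the inductive property (a), phase $j$ keeps the position $t_{j+1}$-clear, as phase $j+1$ requires. Case 1 leaves it $t$-clear, as the next round requires. Either condition implies that it is $D_{c+1}(\ell)$-clear.

The levels $t_j$ increase strictly, so the inner rules of one round advance the frontier by at most $\sum_j\lambda_{t_j}/4\le\delta$ in total. Hence the move to $a_0+\delta$ never goes backward. By Lemma 4.1, applied with $4^\ell$ in place of $\ell$, the following sweep advances by at most $\delta/4$. A completed round therefore advances the frontier by at least $\delta$ and by less than $2\delta$. In any round, only near rows die.

*Property (b).* The inner rules and the sweeps pass only ranks within distance $\delta$ of $U$. In case 1, the dead fresh row $x$ has $q(x)\in U\cap(a_0,a_0+\delta]$. So every rank in $(a_0,a_0+\delta]$ is also within distance $\delta$ of $U$.

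*Property (c).* Let $a_{\rm start}$ be the frontier when $\mathcal R(c+1,\ell)$ started. By (b),
$$a_0+2\delta\le a_{\rm start}+\lambda_\ell/4+2\delta\le a_{\rm start}+\lambda_\ell.$$
The starting position was $\ell$-clear. Hence a row that was live then can be near only if it has been hit since.

Consider the non-fresh rows killed by the inner rule during a phase. They were near when the phase began, so each had already received a hit. If the inner rule advances by $\Delta'$ in this phase, all but $c\Delta'$ of them receive $c$ further hits during it. Over all phases, this gives at most $c\Delta$ exceptions.

Every other death occurs in a reaction that ends a round by case 1. When case 1 is invoked, a fresh row is dead. All non-fresh near rows have smaller indices, so they are already dead by the monotonicity of $q$. The deaths not yet counted are therefore deaths of fresh rows, and there are at most $\delta$ of these per completed round. Each completed round advances by at least $\delta$, so they add at most $\Delta$ exceptions. The total is at most $(c+1)\Delta$. ∎

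**Theorem 4.3.** *Let $k\ge2$ be a power of two, let $N\ge k$, and let $m=2N+k+1$. For every threshold algorithm that uses at most $r$ random bits, there is a DGG with $m$ edges and $k$ terminals on which its expected cost is*
$$\Omega\!\left(m+\frac{m\,\alpha(m,k)}{2^r}\right).$$
*The hidden constant is absolute.*

*Proof.* First consider the instance with all $\theta_x=1$. Changing only $\theta_{N-1}$ to $k$ changes the answer, so every correct execution probes row $N-1$. This takes at least $N$ steps and gives the bound $\Omega(m)$. We may therefore assume that $\alpha=\alpha(m,k)\ge13$.

Next we show that $D_c(\ell)\le A_{3c+4}(\ell)$. We have $2\cdot4^{4^\ell}\le A_4(\ell)$ by induction on $\ell$, since $A_4(0)=13$ and $A_3(y)\ge y^4/8$ for $y\ge8$. This covers $c=0$. If $D_c\le A_i$ with $i\ge4$, and $t=4^{4^\ell}$, then
$$D_{c+1}(\ell)\le A_i^{(2t)}(1)\le A_{i+1}(2t)\le A_{i+1}(A_{i+2}(\ell))=A_{i+2}(\ell+1)\le A_{i+3}(\ell).$$

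Now consider a deterministic threshold algorithm, and set
$$d=\lfloor m/k\rfloor,\qquad c=\lfloor(\alpha-9)/4\rfloor,\qquad T=\lceil cN/2\rceil,\qquad\ell_*=c+d+4.$$
Since $N\le dk$ and $T\le cdk$, condition (4) holds. Since $4c+8<\alpha$,
$$D_c(\ell_*)\le A_{3c+4}(c+d+4)\le A_{4c+8}(d)\le L.$$
The initial position is $\ell_*$-clear, so the adversary can use $\mathcal R(c,\ell_*)$.

Suppose that the algorithm halts after fewer than $T$ operations. If row $N-1$ is live, Lemma 4.2(a) gives $q(N-1)>a+1$. For any surviving order, the two instances in (3) then have different critical terminals, and the algorithm errs on one of them.

So row $N-1$ is dead, and hence all rows are dead. By Lemma 4.2(b) and (c), all but $c\lambda_{\ell_*}/4\le N/2$ rows have received at least $c$ hits. This requires at least $T$ probes, a contradiction. Every deterministic threshold algorithm therefore costs at least $T=\Omega(m\alpha)$ on some instance.

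Finally, suppose that an algorithm with $r$ random bits has expected cost at most $E$ on every instance. Run it for all $2^r$ seeds in turn, one operation at a time, and stop when one run halts. This is a deterministic threshold algorithm. On each instance some seed costs at most $E$, so the combined cost is at most $2^rE$. Hence $E\ge T/2^r$. ∎

**Corollary 4.4.** *For the values of $m$ and $k$ in Theorem 4.3, the optimal worst-input expected cost of a threshold algorithm with $r$ random bits is $\Theta(m+m\,\alpha(m,k)/2^r)$. Such algorithms can achieve expected cost $O(m)$ if and only if $r\ge\log\alpha(m,k)-O(1)$.*

*Proof.* Combine Theorem 4.3 with the search used in Theorem 3.5. ∎

The restriction to threshold algorithms is essential to this proof. The hard games are acyclic, so an algorithm that reads the graph can solve them in linear time.
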